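# Inexact Newton methods at the critical constant of Smale's α-theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the γ-condition, Newton's method converges when $\alpha=\beta\gamma\le\alpha_0=3-2\sqrt2$. For inexact Newton methods with quadratic residual control and forcing bound $\eta$, the criteria of Shen–Li and Ferreira–Svaiter require $\eta\beta=O(\alpha_0-\alpha)$. We show that, if the second derivative is also Lipschitz continuous, the whole range $\alpha\le\alpha_0$ is retained when $\eta\beta\le c/d$ in a normed space of dimension $d$, and when $\eta\beta\le c$ in a Hilbert space. The constant $c>0$ depends only on the scaled Lipschitz constant, and is absolute for analytic operators. For analytic operators we also determine the largest tolerance valid in all spaces of dimension at most $d$, up to absolute factors and uniformly in $\alpha$ and $d$. In particular, the order $1/d$ is optimal at $\alpha=\alpha_0$.

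**Keywords:** Nonlinear equation; Inexact Newton method; γ-condition; α-theory; Optimal tolerance

## 1. Introduction

Consider the equation
$$f(x)=0,\tag{1.1}$$
where $f:\Omega\subseteq X\to Y$ is twice continuously Fréchet differentiable, $\Omega$ is open, and $X,Y$ are real or complex Banach spaces. Fix $x_0\in\Omega$ with $f'(x_0)$ invertible, and suppose that $\beta=\|f'(x_0)^{-1}f(x_0)\|>0$.

Smale's α-theory [11] gives a convergence test for Newton's method in terms of $\alpha=\beta\gamma$, where $\gamma$ measures the higher derivatives of an analytic $f$ at $x_0$. Wang and Han obtained the optimal criterion
$$\alpha\le\alpha_0:=3-2\sqrt2,\tag{1.2}$$
and showed that analyticity can be replaced by a bound on $f''$, called the γ-condition; see [13,14]. When the linear equations are solved only approximately, one arrives at the following method [3].

**Algorithm 1.1.** Starting from $x_0$, repeat for $n=0,1,\dots$:

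1. Compute a step $s_n$ whose residual $r_n=f(x_n)+f'(x_n)s_n$ obeys a prescribed control.
2. Put $x_{n+1}=x_n+s_n$.

Semi-local results for this method can be found in [1,5,6,10,15]. We use the control of Shen and Li [10],
$$\|f'(x_0)^{-1}r_n\|\le\eta\,\|f'(x_0)^{-1}f(x_n)\|^2\qquad(n\ge0),\tag{1.3}$$
and write
$$\theta=\eta\beta,\qquad \Delta=1-\alpha/\alpha_0 .$$
Under the γ-condition, Theorem 3.1 of [10] gives convergence, with ratio estimates for the errors, steps and function values, provided that $\eta<1$ and
$$\beta\le\min\Big\{\frac1{\sqrt\eta},\frac{1+2b-2\sqrt{b(b+1)}}{\gamma(1+\sqrt\eta)}\Big\},\qquad b=\frac{\sqrt2\,\eta(1+\sqrt\eta)}{\gamma(1-\sqrt\eta)^2}+1+\sqrt\eta .$$
This condition implies $(1-\alpha)^2\ge4b\alpha$, and hence
$$\theta\le\frac{1-6\alpha+\alpha^2}{4\sqrt2}.\tag{1.4}$$
Ferreira and Svaiter [5, Theorem 2.1] treat a fixed relative tolerance. Applied to (1.3), their theorem gives convergence in the larger region
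$$\alpha<\alpha_0,\qquad\theta\le\frac{1-2\sqrt\alpha-\alpha}{1+2\sqrt\alpha+\alpha}.\tag{1.5}$$
Near $\alpha_0$ this is the best published criterion known to us. The bounds in (1.4) and (1.5) are both at most $\Delta$, so the permitted inexactness disappears as $\alpha\to\alpha_0$.

Our aim is to determine when this loss is necessary. The main result, Theorem 3.1, shows that if the γ-condition holds and $f''$ is Lipschitz continuous, then (1.2) itself guarantees convergence in each of two cases:

- $\dim X=d$, the norm is arbitrary, and $\theta\le c/d$;
- $X$ is a Hilbert space of any dimension, and $\theta\le c$.

Here $c$ depends only on the scaled Lipschitz constant. The Lipschitz hypothesis is automatic in Smale's analytic setting, and also for complex spaces if the γ-condition holds on the ball of radius $1/\gamma$. Without it, in any Banach space, the tolerance $1/(30+3\log_2(1/\Delta))$ is admissible for $\alpha<\alpha_0$. In Section 4 we prove that the optimal tolerance for analytic operators in dimension at most $d$ has the exact order
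$$1/\min\{d,\,1+\log_2(1/\Delta)\}.$$

The proof compares the inexact sequence with the exact one. Their relative distance can grow only at second order, and this growth cancels when the Newton map acts as a halving, which is its familiar behavior near a singular zero [8]. We measure the failure of halving by a resolvent of the derivative at the zero. In finite dimension we bound it by a Bernstein inequality for rational functions, a device known from the Kreiss matrix theorem [7,12].

## 2. Preliminaries

We denote open and closed balls by $\mathbf B(x,r)$ and $\overline{\mathbf B}(x,r)$. Let $0<\alpha\le\alpha_0$ and $\epsilon=\alpha_0-\alpha=\alpha_0\Delta$. The majorizing function of [13], scaled to $\gamma=1$, is
$$\varphi(t)=\alpha-t+G(t),\qquad G(t)=\frac{t^2}{1-t}.$$
Put $\bar v=1/\sqrt2$, $\bar t=1-\bar v$ and $u=-\varphi'$. With $v=1-t$ and $w=\bar t-t$, we have
$$\varphi(t)=\frac{2w^2}{v}-\epsilon,\qquad u(t)=\chi(t)w,\qquad \chi(t):=\frac{2(v+\bar v)}{v^2}.\tag{2.1}$$
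On $[0,\bar t]$ the function $\chi$ increases from $2+\sqrt2$ to $4\sqrt2=\varphi''(\bar t)$.

Newton's sequence $\{t_n\}$ for $\varphi$, with $t_0=0$, increases strictly to the smallest zero $t^*\le\bar t$. Let $\varphi_n,u_n,v_n,w_n$ be the values of $\varphi,u,v,w$ at $t_n$, and set
$$\ell_n=t_{n+1}-t_n=\frac{\varphi_n}{u_n},\qquad \sigma_n=\frac{\varphi_n}{\varphi_n+(1+v_n/\bar v)\epsilon}\in(0,1].$$
We call an index $n\ge1$ *slow* if $4^n\Delta<1$.

**Lemma 2.1.** *The following assertions hold.*

(i) *$\ell_n=\sigma_n(v_n/\bar v)w_{n+1}$. Moreover, $\ell_0\le\sqrt2\,w_1$, and $\ell_n\le1.18\,w_{n+1}$ for $n\ge1$.*

(ii) *$\varphi_n\le4^{-n}\alpha$, $\ w_n\ge2^{-n}/5$, and $\bar v\epsilon\le2w_n^2\le4^{-n}\alpha+\epsilon$.*

(iii) *If $n$ is slow, then $w_n\le2^{-n}/2$. If $n\ge1$ is not slow, then $\sigma_n\le1/3$.*

**Proof.** By (2.1),
$$u_nw_{n+1}=u_nw_n-\varphi_n=(\bar v/v_n)(\varphi_n+\epsilon)+\epsilon.$$
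This gives the identity in (i) and the bound on $\ell_0$. For $n\ge1$,
$$v_n\sigma_n\le\frac{1-\alpha_0+\epsilon}{1+2\epsilon}\le1-\alpha_0<1.18\,\bar v .$$

Since $w_n=\ell_n+w_{n+1}$, part (i) gives $\ell_n\le w_nv_n/(v_n+\bar v)$. Taylor's formula gives $\varphi_{n+1}=\ell_n^2/(v_n^2v_{n+1})$. Hence
$$\frac{\varphi_{n+1}}{\varphi_n}=\frac{\ell_n}{2w_n(v_n+\bar v)v_{n+1}}\le\frac{v_n}{2\bar v(v_n+\bar v)^2}\le\frac14 .$$
Also $w_n/w_{n+1}\le1+v_n/\bar v=2+\sqrt2w_n$, whence $1/w_n+\sqrt2\le2^n(2+2\sqrt2)$. The rest of (ii) follows from (2.1), and (iii) follows from (ii). □

The propagation of perturbations will be described by
$$\Phi_n(k)=\frac1{u(t_n+kw_n)\,w_{n+1}}\int_0^{kw_n}\varphi''(t_n+\tau)(\ell_n+\tau)\,d\tau\qquad(0\le k<1).$$

**Lemma 2.2.** *For $n\ge0$ and $0\le k<1$,*
$$\frac{\sigma_n\bar v}{v_n}\,\frac k{1-k}\le\Phi_n(k)\le\frac{k(\sigma_n+k)}{1-k}.$$
*In particular, $\Phi_n(k)\le k$ if $n\ge1$ is not slow and $k\le1/10$.*

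**Proof.** Put $\tilde v=v_n-kw_n\in[\bar v,v_n]$. Integration and Lemma 2.1(i) yield
$$\Phi_n(k)=\frac k{1-k}\left(\sigma_n\frac{\bar v(v_n+\tilde v)}{v_n(\bar v+\tilde v)}+k\,\frac{w_n}{2v_n(\bar v+\tilde v)w_{n+1}}\right).$$
The coefficient of $\sigma_n$ lies in $[\bar v/v_n,1]$. The last fraction is at most $1$, because $w_n/w_{n+1}\le2v_n/\bar v$. □

If a linear operator $A$ satisfies $\|I-A\|\le1$, then $\|(A+\lambda I)^{-1}\|\le1/\lambda$ for $\lambda>0$. Define
$$\omega_A(\lambda)=\|\lambda A(A+\lambda I)^{-2}\|.$$

**Lemma 2.3.** *If $A$ acts on a $d$-dimensional normed space and $\|I-A\|\le1$, then $\sum_{n\ge0}\omega_A(2^{-n})\le56d$.*

**Proof.** We use the following real-line consequence of the Borwein–Erdélyi inequality [2]. If $R(s)=P(s)/\prod_{j=1}^m(s-a_j)$, where $\deg P\le m$ and $a_j\notin\mathbb R$, and if $|R|\le1$ on $\mathbb R$, then
$$|R'(s)|\le\sum_{j=1}^m\frac{2|\operatorname{Im}a_j|}{|s-a_j|^2}\qquad(s\in\mathbb R).$$

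Let $\Psi(s)=s^2(A+s^2I)^{-1}$. For a unit vector $z$ and a unit functional $z^*$, the function $R(s)=z^*(\Psi(s)z)$ is bounded by $1$ on $\mathbb R\setminus\{0\}$. Its singularity at $0$ is therefore removable. By Cramer's rule, $R$ has the required form with $m\le2d$, where the $a_j$ are the square roots of $-\mu$ and $\mu$ runs through the nonzero complex eigenvalues of $A$, with multiplicity.

Since $|1-\mu|\le1$, we have $|\operatorname{Re}a_j|\le|a_j|/\sqrt2$. Thus $|s-a_j|^2\ge(s^2+|a_j|^2)/4$. The $a_j$ do not depend on $z$ or $z^*$, so for $s>0$,
$$\omega_A(s^2)=\frac s2\|\Psi'(s)\|\le4\sum_{j=1}^m\min\Big\{\frac s{|a_j|},\frac{|a_j|}s\Big\}.$$
The sum of each minimum over $s=2^{-n/2}$ is at most $2/(1-2^{-1/2})<7$. □

## 3. Convergence analysis

Let $\gamma>0$ and assume that $\overline{\mathbf B}(x_0,\bar t/\gamma)\subseteq\Omega$.

**Definition 3.1** (cf. [14]). The operator $f$ satisfies the *γ-condition* if
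$$\|f'(x_0)^{-1}f''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for }x\in\overline{\mathbf B}(x_0,\bar t/\gamma).\tag{3.1}$$

Where indicated, we also assume that
$$\|f'(x_0)^{-1}(f''(x)-f''(x'))\|\le\Lambda\gamma^2\|x-x'\|\qquad\text{for }x,x'\in\overline{\mathbf B}(x_0,\bar t/\gamma).\tag{3.2}$$

In the lemmas of this section, (1.2), (1.3) and (3.1) are in force. We work with
$$F(x)=\gamma f'(x_0)^{-1}f(x_0+x/\gamma)$$
and keep the names $x_n,r_n$ for the transformed iterates and residuals. Thus $x_0=0$, $F'(0)=I$, $\|F(0)\|=\alpha$, and $\|F''(x)\|\le\varphi''(\|x\|)$ for $\|x\|\le\bar t$. Put
$$e_n=\|F(x_n)\|,\qquad D_n=\|x_{n+1}-x_n\|,\qquad\theta_n=\theta e_n/\alpha .$$
Then (1.3) becomes $\|r_n\|\le\theta_ne_n$, and (3.2) says that $F''$ is $\Lambda$-Lipschitz. The next lemma is known; see [13] and [5, Section 3].

**Lemma 3.1.** (i) *If $\|x\|\le t\le\bar t$ and $\|x'\|\le\bar t$, then $\|I-F'(x)\|\le1-u(t)$ and*
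$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\tfrac12\chi(t)\|x'-x\|^2 .$$
*In particular, $\|F'(x)\|\le2$, and $\|F'(x)^{-1}\|\le1/u(t)$ if $t<\bar t$.*

(ii) *The exact Newton sequence $\{y_n\}$ with $y_0=0$ converges to a zero $x^*$ of $F$ with $\|x^*\|\le t^*$. With $p_n=y_{n+1}-y_n$,*
$$\|y_n\|\le t_n,\qquad\|p_n\|\le\ell_n,\qquad\|F(y_n)\|\le\varphi_n,\qquad\|y_n-x^*\|\le t^*-t_n\le w_n .$$

Set $\delta_n=x_n-y_n$ and $k_n=\|\delta_n\|/w_n$. The expression $F(x)+F'(x)(y_{n+1}-x)$ vanishes at $x=y_n$ and equals $r_n-F'(x_n)\delta_{n+1}$ at $x=x_n$. If $k_n<1$, integration of its derivative along the segment gives
$$F'(x_n)\delta_{n+1}=r_n-\int_0^1F''(y_n+\tau\delta_n)[\delta_n,\,p_n-\tau\delta_n]\,d\tau.\tag{3.3}$$
Equivalently,
$$F'(y_n)\delta_{n+1}=r_n-\int_0^1F''(y_n+\tau\delta_n)[\delta_n,\,p_n+\delta_{n+1}-\tau\delta_n]\,d\tau.\tag{3.4}$$

We also write
$$\chi_n=\chi(t_n+w_n/10),\qquad\hat u_n=u(t_n+w_n/10)=0.9\chi_nw_n\ge0.6\cdot2^{-n}.$$
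The sequence $\{\chi_n\}$ is increasing. Finally, let $\psi_0=\sqrt2\,\theta$ and $\psi_n=0.9\,\theta\,(0.43)^{n-1}$ for $n\ge1$, so that $\sum_n\psi_n\le3\theta$.

**Lemma 3.2.** *Suppose that $\theta\le1/30$ and $k_j\le1/10$ for $j\le n$. Then $F'(x_n)$ is invertible, and the following assertions hold.*

(i) *For $j<n$, $\ D_j\le1.5w_{j+1}$ and $e_{j+1}\le0.43e_j$.*

(ii) *For $1\le j\le n$,*
$$\theta_j\le0.26\,\theta\,(0.43)^{j-1},\qquad e_j\le3.4\hat u_jw_{j+1},\qquad\|r_j\|\le\psi_j\hat u_jw_{j+1}.$$

(iii) *$k_{n+1}\le\Phi_n(k_n)+\psi_n$.*

**Proof.** Lemma 3.1 gives $\|F'(x_j)^{-1}\|\le1/\hat u_j$ for $j\le n$ and, for $j<n$,
$$D_j\le(1+\theta_j)e_j/\hat u_j,\qquad e_{j+1}\le\theta_je_j+\tfrac12\chi_jD_j^2.\tag{3.5}$$
Moreover,
$$D_j\le\ell_j+0.1(w_j+w_{j+1})=1.1\ell_j+0.2w_{j+1}=1.1w_j-0.9w_{j+1}.$$
Lemma 2.1(i) now gives $D_j\le1.5w_{j+1}$; for $j=0$ use $D_0\le(1+\theta)\ell_0$ instead. It follows that $D_j\le1.1w_j-0.6D_j$, that is, $D_j\le\frac{11}{16}w_j$. Inductively $\theta_j\le\theta$, and (3.5) gives
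$$e_{j+1}\le\Big(\theta_j+\frac{(1+\theta_j)D_j}{1.8w_j}\Big)e_j\le0.43e_j.\tag{3.6}$$
This proves (i).

The first bound in (ii) follows from (i) and
$$e_1\le\theta\alpha+G((1+\theta)\alpha)\le0.26\alpha .$$
Put $m_j=e_j/(\hat u_jw_{j+1})$, so that $m_0\le\sqrt2/0.9$. By (3.5), (i) and Lemma 2.1(i),
$$m_{j+1}\le\theta m_j\frac{w_j}{w_{j+2}}+1.25\frac{w_{j+1}}{w_{j+2}}\le2.18\Big(\frac{2.42}{30}m_j+1.25\Big).$$
Hence $m_j\le3.4$ by induction. The bound on $r_j$ follows because $0.26\cdot3.4<0.9$.

For $n\ge1$, assertion (iii) follows by taking norms in (3.3). For $n=0$, it follows from $\delta_1=r_0$ and $\alpha\le\sqrt2w_1$. □

The next lemma reduces the convergence problem to bounding $\{k_n\}$.

**Lemma 3.3.** *Suppose that $\theta\le1/30$ and $k_n\le1/10$ for all $n$. Then each of the sequences $a_n=\|x_n-x^*\|$, $a_n=D_n$ and $a_n=e_n$ satisfies*
$$a_{n+1}\le\min\{0.99,\,q^{2^n}\}\,a_n,\qquad q=\exp(-c_0\sqrt\Delta),\tag{3.7}$$
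*where $c_0>0$ is an absolute constant.*

**Proof.** Put $E_n=\|x_n-x^*\|$. Then $E_n\le1.1w_n$, $e_n\le2E_n$ and $\theta_n\le2^{-n}/30$. Lemma 3.1(i), with $x=x_n$ and $x'=x^*$, gives
$$E_{n+1}\le\Big(\frac{2\theta_n}{\hat u_n}+\frac{E_n}{1.8w_n}\Big)E_n\le\frac{13}{18}E_n.\tag{3.8}$$
Next, $(1-\theta)e_n\le\|F'(x_n)\|D_n$. Lemma 3.2(ii) and $F'(0)=I$ show that $\theta_n\|F'(x_n)\|\le1.04\cdot2^{-n}/30$. Thus (3.5) gives
$$D_{n+1}\le\frac{31}{30}\Big(\frac{30\,\theta_n\|F'(x_n)\|}{29\,\hat u_{n+1}}+\frac{D_n}{1.8w_{n+1}}\Big)D_n\le\frac{31}{30}\Big(0.12+\frac56\Big)D_n\le0.99D_n.\tag{3.9}$$
This settles the case $\Delta=0$ and shows that $E_n\le100D_n$.

Let $\Delta>0$. By Lemma 2.1(ii), $w_n$ and $\hat u_n$ are bounded below by an absolute multiple of $\sqrt\Delta$. By (3.5), the first factors in (3.6), (3.8) and (3.9) are therefore at most
$$M_n=C_1\big(\theta_n/\sqrt\Delta+e_n/\Delta\big),$$
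with $C_1$ absolute. As $M_n$ is a fixed multiple of $e_n$, we have $M_{n+1}\le\min\{0.43,M_n\}M_n$.

Let $n_0$ be the least integer with $4^{-n_0}\le\Delta$. Lemmas 2.1(ii) and 3.2(ii) bound $M_{n_0}$ by an absolute constant. Hence $M_{n_1}\le0.99$ for some $n_1\le n_0+C_2$, with $C_2$ absolute. All three factors are then at most $0.99^{2^{n-n_1}}$, both for $n\ge n_1$ and for $n<n_1$. Since $2^{-n_1}\ge2^{-C_2-1}\sqrt\Delta$, this proves (3.7). □

Lemmas 2.2 and 3.2 allow $k_n$ to grow by about $2k_n^2$ at each slow index, and there are infinitely many such indices when $\alpha=\alpha_0$. The next two lemmas overcome this difficulty. Both use the hypothesis

**(H)** Condition (3.2) holds, $0<K:=6\theta\le1/20$, the index $n$ is slow, and $k_j\le K$ for $j\le n$.

Under (H), Lemmas 2.2 and 3.2 give
$$k_{n+1}\le k_n+\psi_n+3K^2\le2K.\tag{3.10}$$
For the rest of this section, $C$ and the constants in $O(\cdot)$ depend only on $\Lambda$. We put $A=F'(x^*)$, so that $\|I-A\|\le1$.

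**Lemma 3.4.** *Under* (H), *with $\lambda=2^{-n}$,*
$$k_{n+1}\le k_n+\psi_n+CK^2\big(\omega_A(\lambda)+\lambda\big).$$

**Proof.** Write $\omega=\omega_A(\lambda)$, $z_j=y_j-x^*$ and $\xi=\delta_{n+1}-\frac12\delta_n$.

For $j=n-1,n,n+1$, the numbers $w_j,u_j,\hat u_j$ are comparable to $\lambda$, the points $x_j,y_j$ lie within $C\lambda$ of $x^*$, and $\|\delta_j\|\le CK\lambda$. By Lemma 3.2(ii) and $\|r_0\|\le\theta\alpha$, both $r_{n-1}$ and $r_n$ are $O(K\lambda^3)$. Using (3.3) at $n-1$ and $n$, and expanding $F(y_n)$ about $x^*$, we obtain
$$\|A\delta_n\|+\|A\delta_{n+1}\|\le CK\lambda^2,\qquad\|Az_n\|\le C\lambda^2.\tag{3.11}$$

For $x\in\{x_n,y_n\}$ we have $\|F'(x)^{-1}\|\le C/\lambda$ and $\|F'(x)-A\|\le C\lambda$. Hence $\|F'(x)^{-1}(A+\lambda I)\|\le C$, and for every $z\in X$,
$$\|F'(x)^{-1}Az\|\le C\|(A+\lambda I)^{-1}Az\|\le C\frac\omega\lambda\|(A+\lambda I)z\|.\tag{3.12}$$

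The trapezoidal rule gives $F(y_n)=\frac12(A+F'(y_n))z_n+O(\lambda^3)$. Thus
$$2p_n+z_n=-F'(y_n)^{-1}Az_n+O(\lambda^2),$$
and (3.11)–(3.12) yield $\|2p_n+z_n\|\le C\lambda(\omega+\lambda)$.

By (3.3) and Taylor's formula,
$$\begin{aligned}F'(x_n)\delta_{n+1}&=-F''(x^*)[\delta_n,p_n-\tfrac12\delta_n]+O(K\lambda^3),\\ F'(x_n)\delta_n&=A\delta_n+F''(x^*)[\delta_n,z_n+\delta_n]+O(K\lambda^3).\end{aligned}$$
When half of the second equation is subtracted from the first, the terms $F''(x^*)[\delta_n,\delta_n]$ cancel:
$$F'(x_n)\xi=-\tfrac12A\delta_n-\tfrac12F''(x^*)[\delta_n,2p_n+z_n]+O(K\lambda^3).$$
Another use of (3.11)–(3.12) gives $\|\xi\|\le CK\lambda(\omega+\lambda)$.

Finally, (3.4) gives
$$F'(y_n)\delta_{n+1}=r_n-F''(y_n)[\delta_n,p_n+\xi]+O(K^2\lambda^3).\tag{3.13}$$
Consequently,
$$k_{n+1}\le\psi_n+\frac{\varphi''(t_n)\ell_nw_n}{u_nw_{n+1}}\,k_n+CK^2(\omega+\lambda).$$
The coefficient of $k_n$ is $\Phi_n'(0)$, which is at most $1$ by Lemma 2.2. □

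In a Hilbert space, a zero close to the sphere $\|x\|=\bar t$ forces $F''(x^*)$ to resemble complex multiplication in the relevant directions. This is related to the rigidity of smooth normed algebras (cf. [9]); we prove directly what we need. Put $a=\bar t-\|x^*\|\ge0$.

**Lemma 3.5.** *Assume* (H), *let $X$ be a Hilbert space, and suppose that $\lambda=2^{-n}>a$. Put $\zeta=\lambda+a/\lambda$. Then*
$$k_{n+1}\le k_n+CK\zeta^{\kappa}$$
*for an absolute constant $\kappa>0$.*

**Proof.** We regard $X$ as a real Hilbert space and keep the notation of the preceding proof. By (3.10) we may assume that $\zeta<1/25$, so that $\rho:=\|x^*\|>1/4$. The sign $\approx$ means equality up to an error of norm at most $C\zeta^\kappa$. The exponent $\kappa$ will be decreased finitely many times.

*Step 1: normalization.* Since $\rho\le t^*$, we have $\varphi(\rho)\ge0$, and (2.1) gives $\epsilon\le Ca^2$. Hence $1-\sigma_n\le3\epsilon/(2w_n^2)\approx0$. By Lemma 2.1(i) and (2.1),
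$$\frac{\ell_n}{w_{n+1}}\approx1,\qquad\frac{w_n}{2w_{n+1}}\approx1,\qquad\frac{\varphi''(\rho)w_n}{u_n}\approx1.\tag{3.14}$$
Let $\mathbf e=x^*/\rho$. From $\|z_j\|\le w_j$ and $\langle z_j,\mathbf e\rangle\le t_j-\rho=a-w_j$ we get
$$\|z_j+w_j\mathbf e\|^2\le2aw_j .$$
Applying this for $j=n,n+1$ gives $\hat p:=p_n/\ell_n\approx\mathbf e$. Define
$$U=\frac{\delta_n}{Kw_n},\qquad V=\frac{\delta_{n+1}}{Kw_{n+1}},\qquad W=V-U .$$
Then $\|U\|\le1$ and $\|V\|\le2$. By (3.11), $A\mathbf e\approx AU\approx AV\approx0$.

*Step 2: the second derivative.* The symmetric bilinear map $T=-F''(x^*)/\varphi''(\rho)$ has norm at most $1$. For a unit vector $z$, the function
$$g(t)=\varphi''(t)+\langle F''(t\mathbf e)[\mathbf e,z],z\rangle\qquad(0\le t\le\rho)$$
is nonnegative, bounded by $8\sqrt2$, and $(\Lambda+24)$-Lipschitz. Its integral is $\langle Az,z\rangle-u(\rho)\le\|Az\|$. Therefore $g(\rho)^2\le C\|Az\|$. Also
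$$\|T[\mathbf e,z]-z\|^2\le2(1-\langle T[\mathbf e,z],z\rangle)\le g(\rho).$$
By homogeneity, $\|T[\mathbf e,z]-z\|^4\le C\|z\|^3\|Az\|$ for all $z$. In particular, $T[\mathbf e,\mathbf e]\approx\mathbf e$.

Now let $z\perp\mathbf e$, $Az\approx0$ and $m=\|z\|^2\le1$. Put $b=T[z,z]$, so that $\|b\|\le m$. Averaging the two inequalities $\|T[\mathbf e\pm z,\mathbf e\pm z]\|^2\le(1+m)^2$ gives
$$\|\mathbf e+b\|^2\le(1-m)^2+C\zeta^\kappa .$$
It follows that
$$\|b+m\mathbf e\|^2\le(1-m)(\|b\|^2-m^2)+C\zeta^\kappa\le C\zeta^\kappa .$$
Thus $T[z,z]\approx-\|z\|^2\mathbf e$. Write $U_1,V_1,W_1$ for the components of $U,V,W$ along $\mathbf e$. Orthogonal decomposition, scaling and polarization give
$$T[U,W]\approx U_1W+W_1U-\langle U,W\rangle\mathbf e.\tag{3.15}$$

*Step 3: monotonicity.* Let $S=F'(y_n)/u_n-I$. Lemma 3.1(i) shows that $\langle Sz,z\rangle\ge0$ for all $z$. Dividing (3.13) by $Ku_nw_{n+1}$ and using (3.14), we get $(S+I)V\approx T[U,\mathbf e+KW]$. Hence
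$$SV\approx-W+K\big(U_1W+W_1U-\langle U,W\rangle\mathbf e\big).\tag{3.16}$$

The vector $(S+I)\hat p=-F(y_n)/\varphi_n$ has norm at most $1$. Therefore $\|S\hat p\|^2\le1-\|\hat p\|^2\approx0$. For $|\tau|\le1$ it follows that
$$0\le\langle S(\hat p+\tau V),\hat p+\tau V\rangle\le C\zeta^\kappa+\tau\langle SV,\hat p\rangle+C\tau^2 .$$
Taking $\tau=\pm\zeta^{\kappa/2}$ shows that $\langle SV,\mathbf e\rangle\approx0$. By (3.16), $(1-2KU_1)W_1\approx-K\langle U,W\rangle$, and so
$$|W_1|\le|\langle U,W\rangle|+C\zeta^\kappa .$$

If $\|V\|\le\|U\|$, then $k_{n+1}\le k_n$. Otherwise, the identities
$$\langle V,W\rangle-\langle U,W\rangle=\|W\|^2,\qquad\langle V,W\rangle+\langle U,W\rangle=\|V\|^2-\|U\|^2$$
give $|\langle U,W\rangle|\le\langle V,W\rangle$ and $\|W\|^2\le2\langle V,W\rangle$. Taking the inner product of (3.16) with $V$, we find
$$0\le\langle SV,V\rangle\le-(1-5K)\langle V,W\rangle+C\zeta^\kappa .$$
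Thus $W\approx0$. The assertion follows from $k_{n+1}-k_n\le K\|W\|$. □

We can now prove the main theorem, stated in the original variables.

**Theorem 3.1.** *For every $\Lambda\ge0$ there is $c_\Lambda>0$ with the following property. Suppose that $f$ satisfies the γ-condition* (3.1), *that $\beta\gamma\le3-2\sqrt2$, and that one of the following conditions holds:*

(a) *$\dim X=d<\infty$, condition* (3.2) *holds, and $\eta\beta\le c_\Lambda/d$;*

(b) *$X$ is a Hilbert space, condition* (3.2) *holds, and $\eta\beta\le c_\Lambda$;*

(c) *$\Delta>0$ and $\eta\beta\le1/(30+3\log_2(1/\Delta))$.*

*Then every sequence generated by Algorithm 1.1 under* (1.3) *is well defined, stays in $\mathbf B(x_0,\bar t/\gamma)$, and converges to the same solution $x^*$ of* (1.1) *as Newton's method. Each of the sequences*
$$a_n=\|x_n-x^*\|,\qquad a_n=\|x_{n+1}-x_n\|,\qquad a_n=\|f'(x_0)^{-1}f(x_n)\|$$
*satisfies*
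$$a_{n+1}\le\min\{0.99,\,q^{2^n}\}\,a_n\qquad(n\ge0),$$
*where $q=\exp(-c_0\sqrt\Delta)$ and $c_0>0$ is absolute.*

**Proof.** We take $c_\Lambda\le1/120$. By Lemmas 3.2 and 3.3, it suffices to prove that $k_n\le1/10$ for all $n$. This is clear if $\theta=0$, so let $\theta>0$.

In cases (a) and (b) we show by induction that $k_n\le K=6\theta$. Suppose that this holds up to $n$. If $j\le n$ is zero or not slow, then $k_{j+1}\le k_j+\psi_j$ by Lemmas 2.2 and 3.2.

(a) Apply Lemma 3.4 at the slow indices and add the increments. By Lemma 2.3,
$$k_{n+1}\le3\theta+CK^2(56d+1).$$
This is at most $K$ if $c_\Lambda$ is small enough.

(b) Let $j\le n$ be slow and $\lambda=2^{-j}$. If $\lambda\le a$, then
$$\|(A+\lambda I)^{-1}\|\le\frac1{u(\bar t-a)}\le\frac1{3a},\qquad\|A(A+\lambda I)^{-1}\|\le2 .$$
So $\omega_A(\lambda)\le\lambda/a$. By Lemma 3.4, the sum of $k_{j+1}-k_j-\psi_j$ over these indices is at most $CK^2$.

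If $\lambda>a$, then (3.10) and Lemma 3.5 give
$$k_{j+1}-k_j-\psi_j\le\min\{3K^2,CK\zeta^\kappa\}\le CK^{3/2}(2^{-j}+2^ja)^{\kappa/2}.$$
The sum of the last factor over $\{j\ge1:2^ja<1\}$ is bounded by an absolute constant. Hence $k_{n+1}\le3\theta+CK^{3/2}\le K$ if $c_\Lambda$ is small enough.

(c) Let $S_n=\psi_0+\dots+\psi_{n-1}$, and let $N_n$ be the number of slow indices less than $n$. Since $S_n\le3\theta$ and $2N_n\le\log_2(1/\Delta)$, we have $1/S_n-2N_n\ge10$. It is therefore enough to prove
$$k_n\le\frac{S_n}{1-2N_nS_n}\qquad(n\ge1).$$
This holds for $n=1$. If it holds up to $n$, Lemma 2.2 gives $\Phi_n(k_n)\le k_n/(1-2k_n)$ when $n$ is slow, and $\Phi_n(k_n)\le k_n$ otherwise. In both cases $\Phi_n(k_n)\le S_n/(1-2N_{n+1}S_n)$. The function $s\mapsto s/(1-2N_{n+1}s)$ has derivative at least $1$ on $[0,3\theta]$, so Lemma 3.2(iii) completes the induction. □

In what follows, *analytic* means that $f$ is the sum of its Taylor series at $x_0$ on $\mathbf B(x_0,1/\gamma)\subseteq\Omega$, where
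$$\gamma=\sup_{k\ge2}\Big\|\frac{f'(x_0)^{-1}f^{(k)}(x_0)}{k!}\Big\|^{1/(k-1)}\in(0,\infty).$$

**Corollary 3.1.** *There is an absolute constant $c>0$ with the following property. Suppose that $f$ is analytic, or that the spaces are complex and the inequality in* (3.1) *holds on $\mathbf B(x_0,1/\gamma)\subseteq\Omega$. If $\beta\gamma\le3-2\sqrt2$, then the conclusions of Theorem 3.1 hold whenever $\dim X=d<\infty$ and $\eta\beta\le c/d$, or $X$ is a Hilbert space and $\eta\beta\le c$.*

**Proof.** In the analytic case, termwise differentiation gives (3.1) and $\|F'''(x)\|\le6/\bar v^4=24$ for $\|x\|\le\bar t$. In the complex case $F''$ is holomorphic, and Cauchy's estimate on discs of radius $\bar v/4$ gives $\|F'''(x)\|\le2048/27<76$. Thus (3.2) holds with $\Lambda=76$. □

## 4. Applications to the optimal tolerance

We now show that the dependence on the dimension in Theorem 3.1(a) cannot be improved.

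**Definition 4.1.** Let $0<\alpha\le\alpha_0$ and $d\in\{1,2,\dots,\infty\}$. Call $\theta\ge0$ *admissible* if the following holds for every analytic $f$ with $\beta\gamma=\alpha$ on a Banach space of dimension at most $d$: every sequence generated by Algorithm 1.1 under (1.3), with $\eta\beta\le\theta$, stays in $\Omega$ and converges to a zero. Let $\theta^*(\alpha,d)$ be the supremum of the admissible numbers.

The next construction sorts monomials according to the Newton step that produces them. A related decomposition of exact Newton iterates is used in [4].

**Lemma 4.1.** *Let $N\ge2$ and $0\le\epsilon\le4^{-N}/25$. There is an analytic operator $F$ on the open unit ball of $\ell_1^{2N}$, with $x_0=0$, $\gamma=1$ and $\beta=\alpha$, for which some sequence satisfying* (1.3) *with $\eta\beta=8/(N-1)$ leaves the ball. Only its first step is inexact.*

**Proof.** Write $x=(h_1,\dots,h_N;g_1,\dots,g_N)$. Put $H_m=h_1+\dots+h_m$, $H_0=0$, and
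$$R(t,s)=G(t+s)-G(t)-G'(t)s .$$
Define $F=(P_1,\dots,P_N;Q_1,\dots,Q_N)$ by $P_1=h_1-\alpha$, $Q_1=g_1$ and, for $1\le m<N$,
$$\begin{aligned}P_{m+1}&=h_{m+1}-G'(H_m)h_{m+1}-R(H_{m-1},h_m),\\ Q_{m+1}&=g_{m+1}-G'(H_m+g_m)g_{m+1}-[G'(H_m+g_m)-G'(H_m)]h_{m+1}+R(H_m,g_m).\end{aligned}$$
Clearly $F'(0)=I$ and $\beta=\alpha$.

*The value of $\gamma$.* Up to sign, each of the five nonlinear terms is a subseries of the expansion of $G(\sum h_i+\sum g_i)$. For a monomial, let $i$ and $j$ be the largest indices of its $h$-variables and $g$-variables, with value $0$ if there are none. The monomials of the five terms satisfy, respectively:

1. $j=0$, $i=m+1$, and $h_i$ occurs once;
2. $j=0$, $i=m$, and $h_i$ occurs at least twice;
3. $j=m+1>i$, and $g_j$ occurs once;
4. $j=m$ and $i=m+1$;
5. $j=m\ge i$, and $g_j$ occurs at least twice.

Thus no monomial is used twice. For $k\ge2$, the symmetric $k$-linear form of $(\sum h_i+\sum g_i)^k$ equals $1$ on each tuple of basis vectors. Hence $F^{(k)}(0)/k!$ maps each such tuple to zero or to a signed basis vector, and its norm on $\ell_1^{2N}$ is at most $1$. The monomial $h_1^k$ occurs in $P_2$, so $\gamma=1$.

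*The iterates.* Let $\theta=8/(N-1)$ and $0\le k_1\le\theta$. Define $k_{n+1}=\Phi_n(k_n)$ as long as $k_n<1$ and $n<N$, and put $\mu_n=k_nw_n$. Let $x_n$ have the coordinates
$$h_j=\ell_{j-1}\quad(j\le n),\qquad g_n=\mu_n,$$
all others being zero. Then $\|x_n\|=t_n+\mu_n$. The step from $0$ to $x_1$ obeys (1.3), because its residual has norm $k_1w_1\le\theta\alpha$; here $w_1=\bar t-\alpha\le\alpha$.

We claim that the step from $x_n$ to $x_{n+1}$ is exact for $n\ge1$. Restrict $F$ to the line through these points, on which only $h_{n+1},g_n,g_{n+1}$ vary, and recall that $R(t_{m-1},\ell_{m-1})=\varphi_m=u_m\ell_m$. On this line:

- $P_{n+1}=u_nh_{n+1}-\varphi_n$, and $Q_n$ is a constant multiple of $g_n$. Both are affine and vanish at $x_{n+1}$.
- $P_{n+2}$ and $Q_{n+2}$, if present, vanish to second order at $x_n$.
- The linearization of $Q_{n+1}$ at $x_n$ takes at $x_{n+1}$ the value
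$$u(t_n+\mu_n)\mu_{n+1}-\int_0^{\mu_n}G''(t_n+\tau)(\ell_n+\tau)\,d\tau=0 .$$
- All other components vanish identically.

This proves the claim.

*Escape from the ball.* Every $n$ with $1\le n<N$ is slow, and $\varphi_n\ge2w_n^2-\epsilon\ge4^{-n}/25$. Hence $b_n:=\sigma_n\bar v/v_n$ satisfies
$$1/b_n\le(1+3\cdot4^{n-N})(1+2^{-n}).$$
The products $\Pi_n=b_1\cdots b_n$, with $\Pi_0=1$, are therefore at least $\exp(-2)>1/8$. If $0<k_n<1$, Lemma 2.2 gives
$$\frac{\Pi_n}{k_{n+1}}\le\frac{\Pi_{n-1}}{k_n}-\Pi_{n-1}.$$
If $k_1=\theta$ and $k_1,\dots,k_{N-1}$ were all less than $1$, summation would give the contradiction $0<1/\theta-(N-1)/8=0$.

By continuity, there is consequently a least value $k^*\in(0,\theta]$ of $k_1$ for which $k_n\ge1$ for some $n<N$. Take the first such $n$. As $k_1\uparrow k^*$, we have $k_n\to1$ from below, and $k_{n+1}\to\infty$ by Lemma 2.2. So $\|x_{n+1}\|>1$ for a suitable $k_1<k^*$. □

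**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $0<\alpha\le3-2\sqrt2$ and all $d\in\{1,2,\dots,\infty\}$,*
$$\frac c\nu\le\theta^*(\alpha,d)\le\frac C\nu,\qquad\nu=\min\{d,\,1+\log_2(1/\Delta)\},$$
*with the conventions $\log_2(1/0)=\infty$ and $1/\infty=0$.*

**Proof.** The lower bound follows from Corollary 3.1 and Theorem 3.1(c).

For the scalar operator $F=-\varphi$ and $\theta=1$, the constant sequence $x_n=0$ satisfies (1.3). Thus $\theta^*\le1$, which suffices when $\nu$ is bounded. For every integer $N$ with $2\le N\le\nu/2-3$, we have $2N\le d$ and $\epsilon\le\Delta\le4^{-N}/32$. Lemma 4.1 then gives $\theta^*\le8/(N-1)$, and the upper bound follows. □

In particular, $\theta^*(\alpha_0,d)$ has exact order $1/d$, and $\theta^*(\alpha_0,\infty)=0$. Theorem 3.1(b) therefore does not extend to arbitrary Banach spaces.

**Example 4.1.** The table compares the bounds on $\eta\beta$, rounded to two significant digits.

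| $\alpha$ | Ceiling (1.4) on the criterion of [10] | Criterion (1.5) from [5] | Theorem 3.1(c) |
|---|---|---|---|
| 0.16 | 0.012 | 0.020 | 0.024 |
| 0.17 | 0.0016 | 0.0027 | 0.020 |
| 0.1715 | 0.000073 | 0.00012 | 0.016 |

All three bounds tend to zero as $\alpha\to\alpha_0$, whereas those of Theorem 3.1(a) and (b) do not depend on $\alpha$. We have not evaluated $c_\Lambda$ or $c_0$. For small $\alpha$, the criterion (1.5) already has the optimal order and has a better numerical constant than ours, so it remains preferable there. We also note that [10] requires the γ-condition only on a ball contained in the one used in (3.1).
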